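# Sharp Limits of High-Order Averaging for Zero-Mean Systems That Cross a Kink, with Application to Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far high-order averaging can be carried for continuous, piecewise smooth periodic systems $\dot x=\epsilon f(x,t,\epsilon)$ with zero mean. We assume that the nonsmoothness is confined to a smooth hypersurface, that the slow drift crosses it, and that the fast oscillation has generic turning points. We construct a Lipschitz near-identity transformation that makes such a system time-invariant up to a remainder $O(\epsilon^{11/2})$. The averaged system tracks solutions, sampled once per period, within $O(\epsilon^{7/2})$ for times $O(\epsilon^{-2})$. Both exponents are sharp: for a planar example containing one absolute value, no Lipschitz near-identity transformation and no continuous flow does better. Thus time dependence can be removed through fifth order but, in general, not at sixth order. The obstruction is a ripple with a Hurwitz zeta profile, created when the oscillation grazes the kink. We apply the results to two-input sinusoidal extremum seeking systems of frequency $\omega$ whose Lie bracket jumps at a crossed kink. For these systems, the best accuracy of time-invariant models that are regular away from the kink has order $\omega^{-7/4}$.

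## 1 Introduction

### 1.1 Orders of averaging for smooth and nonsmooth systems

Consider a system in the averaging canonical form

$$\dot x=\epsilon f(x,t,\epsilon),\qquad x\in\mathbb R^n,\quad 0<\epsilon\ll1, \tag{1}$$

where $f$ is $T$-periodic in $t$. Averaging seeks a periodic near-identity change of variables that brings (1) to the form

$$\dot y=G(y,\epsilon)+\mathcal R(y,t,\epsilon) \tag{2}$$

with a small remainder $\mathcal R$. For smooth $f$, the remainder can be made smaller than any power of $\epsilon$ [13]. For analytic $f$, it can be made exponentially small [12].

The nonsmooth theory is less complete. The authors in [9] derived averaged functions for piecewise smooth systems in order to detect periodic solutions. The author in [15] proved practical stability results for extremum seeking control (ESC) with Lipschitz objectives by passing to a smoothed objective.

Closest to our setting, Abdelfattah, Eisa and Stechlinski [1] developed second-order averaging for continuous, piecewise smooth $f$. They use a Lipschitz near-identity transformation and a lexicographic Lie bracket. Their estimates are an $O(\epsilon)$ trajectory error and, under zero-mean and crossing assumptions, an $O(\epsilon^2)$ truncation error. Both are stated for $t=O(1/\epsilon)$.

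### 1.2 Grazing and interpolating vector fields

Our analysis builds on three earlier lines of work.

First, when an orbit of a continuous, piecewise smooth field grazes the switching surface, the return map acquires a singularity of order $3/2$ [3, 4]. A version with parameters appears in [10]. We prove the form that we need, which is uniform as $\epsilon\to0$.

Second, an averaged vector field can be computed from finite differences of iterates of the period map. This idea underlies stroboscopic averaging [2] and the interpolating vector fields of Gelfreich and Vieiro [5, 6]. We use the third-order field of [6]. The error bounds in those works assume smoothness that our period maps lack.

Third, Gorelyshev and Neishtadt [7] computed the phase-dependent jump of an adiabatic invariant at the transition between motion with and without impacts. This is the closest precedent known to us for the ripple in Section 3. Zeta values also arise in the Euler–Maclaurin formula at a branch point [11].

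### 1.3 Motivation and contributions

**Motivation 1. The highest attainable order.** The theory in [1] gives formulas up to second order. One may ask whether better generalized derivatives or better transformations could continue it to all orders. A negative answer has to cover every choice of formula.

**Motivation 2. The time scale of extremum seeking.** If $f$ has zero mean, the state moves only $O(\epsilon)$ during a time $O(1/\epsilon)$. The motion of interest in ESC takes a time of order $\epsilon^{-2}$, so estimates are needed on that horizon.

**Contributions.** We consider zero-mean systems with a smooth kink surface, generic turning points and a crossing drift. These conditions are assumptions (H1)–(H3) below.

- In Section 3, we compute the phase-dependent displacement, of order $\epsilon^{7/2}$, caused by crossing the kink.
- In Section 4, we attain $\mathcal R=O(\epsilon^{11/2})$ and a sampled trajectory error $O(\epsilon^{7/2})$ for $t=O(\epsilon^{-2})$. We then give an example that meets the assumptions of [1] and has matching lower bounds for every small $\epsilon$. These bounds allow arbitrary dependence on $\epsilon$, and the bound on $\mathcal R$ allows any measurable $G$.
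- In Section 5, we show that the obstruction is present in every two-input sinusoidal system whose Lie bracket jumps at a crossed kink. Here the lower bound is for models that are regular away from the kink.

To our knowledge, neither sharp exponent was known before.

## 2 Preliminaries

### 2.1 Periodic systems with a kink

Let $X\subseteq\mathbb R^n$ be open and write $u_+=\max(u,0)$. We study (1) with

$$f(x,t,\epsilon)=a(x,t,\epsilon)+h(x)_+\,\kappa(x,t,\epsilon),\qquad \Sigma=\{h=0\}.$$

Locally, every continuous field that is smooth up to a fixed hypersurface from both sides has this form. With all integrands evaluated at $\epsilon=0$, define

$$W(x,t)=\int_0^t\nabla h\cdot a\,dt',\qquad 
Q_0(x,\sigma)=\int_0^T\Big[\partial_\epsilon a+D_xa\int_0^t a\,dt'+(\sigma+W)_+\kappa\Big]dt. \tag{3}$$

The function $\epsilon W$ is the leading oscillation of $h$ along a solution. The vector $\epsilon^2Q_0$ is the leading drift over a period that starts at $h=\epsilon\sigma$. We assume the following.

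- **(H1)** The functions $a,\kappa,h$ are $C^\infty$, and $\nabla h\ne0$ on $\Sigma$. Both $a$ and $\kappa$ are $T$-periodic in $t$ and have zero mean when $\epsilon=0$.
- **(H2)** For $x\in\Sigma$, the critical points $t_j(x)$, $j\ge1$, of $W(x,\cdot)$ on $\mathbb R/T\mathbb Z$ are nondegenerate. The critical values $W_j(x)$ are distinct and nonzero.
- **(H3)** For $x\in\Sigma$ and $\sigma\in\mathbb R$, we have $\nabla h(x)\cdot Q_0(x,\sigma)\ne0$.

We call the $t_j$ *turning times*. Locally, $t_j$ and $W_j$ extend smoothly off $\Sigma$. The requirement $W_j\neq0$ can be met near a given point by moving the origin of time. We also put $W_0=0$.

Off $\Sigma$, the second-order averaged field of [1] is $\frac{\epsilon^2}{2}g_2$, where

$$\frac T2g_2=\int_0^T\Big[\partial_\epsilon f+D_xf\int_0^tf\,dt'\Big]_{\epsilon=0}dt .$$

Its one-sided limits on $\Sigma$ satisfy $\frac T2g_2^\pm=Q_0(x,\sigma)$ whenever $\pm\sigma>\max_t|W|$. Thus (H3) is a crossing condition. For two sinusoidal inputs, it reduces to the usual crossing condition on $g_2^\pm$ (Proposition 5.1).

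Throughout, $\epsilon$ is sufficiently small, and $C,c>0$ denote constants independent of $\epsilon$.

### 2.2 Time-invariant models

Let $S_{t,s}$ be the solution operator of (1) from time $s$ to time $t$. Put $P=S_{T,0}$ and $\Delta=P-\mathrm{id}$.

**Definition 2.1.** Let $\Omega\subset X$ be compact. A *model* is a family of self-maps $\psi^t$, $t\geq0$, of a subset of the state space containing $\Omega$, with $\psi^0=\mathrm{id}$ and $\psi^{t+s}=\psi^t\circ\psi^s$. It may depend on $\epsilon$ in any way. For $L>0$, its error is

$$\operatorname{err}_{\Omega,L}(\psi)=\sup\big\{|\psi^{NT}x-P^Nx|:\ N\le L\epsilon^{-2},\ \ x,Px,\dots,P^Nx\in\Omega\big\}.$$

The model is *continuous* if $(t,x)\mapsto\psi^tx$ is continuous. It is *regular off $\Sigma$* if, near each compact subset of $\operatorname{int}\Omega\setminus\Sigma$ and for $0\le t\le T$, it is the flow of a field whose size and Lipschitz constant are $O(\epsilon^2)$.

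A conjugate of a model is again a model, so changes of variables are included. Regularity off $\Sigma$ places no restriction at the kink. It permits Filippov solutions, boundary layers and jump rules there, provided they define a model.

### 2.3 The Hurwitz zeta profile

The Hurwitz zeta function satisfies $\zeta(\nu,u)=u^{-\nu}+\zeta(\nu,u+1)$ and $\partial_u\zeta(\nu,u)=-\nu\zeta(\nu+1,u)$. Let $Z$ be the $1$-periodic function equal to $\zeta(-\frac32,u)$ on $(0,1]$. For bounded $u$ and large integers $M$, these identities give

$$\sum_{|l|\le M}(l+u)_+^{3/2}=Z(u)-\zeta(-\tfrac32,M+1+u),\qquad \partial_u^3\zeta(-\tfrac32,M+1+u)=O(M^{-1/2}). \tag{4}$$

**Lemma 2.2.** *There is $c>0$ such that every real function $\Lambda(s)=w_1Z(s-\theta_1)+w_2Z(\theta_2-s)+w_0$, with mean $\bar\Lambda$, satisfies*

$$\int_0^1|\Lambda-\bar\Lambda|\,ds\ge c(|w_1|+|w_2|).$$

*Proof.* Near zero, $Z(u)=u_+^{3/2}+\zeta(-\frac32,1+u)$. Hence $Z$ is continuous, and $Z''$ is unbounded only immediately to the right of the integers. If $w_1\ne0$, then $\Lambda''$ is unbounded as $s\downarrow\theta_1$. If $w_2\ne0$, it is unbounded as $s\uparrow\theta_2$. In both cases $\Lambda$ is not constant. Now use compactness in $(\theta_1,\theta_2)\in(\mathbb R/\mathbb Z)^2$ and $|w_1|+|w_2|=1$. ∎

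## 3 Nonsmooth analysis: the period map near a kink

Assume (H1)–(H3) in this section. Treat $\lambda=(x,\sigma,\epsilon)$ as a parameter, allowing either sign of $\epsilon$, and consider

$$\dot\xi=a+\epsilon z_+\kappa,\qquad \dot z=\nabla h\cdot\dot\xi,\qquad \xi(0)=0,\quad z(0)=\sigma, \tag{5}$$

with coefficients evaluated at $(x+\epsilon\xi,t,\epsilon)$. Put $Q(\lambda)=\xi(T)/\epsilon$. Subtracting the zero-mean function $a(x,t,0)$ from $\dot\xi$ shows that $Q$ extends continuously to $\epsilon=0$, with value $Q_0$.

If $\sigma=h(x)/\epsilon$, then $x+\epsilon\xi$ solves (1). Therefore

$$\Delta(x)=\epsilon^2Q\big(x,h(x)/\epsilon,\epsilon\big). \tag{6}$$

**Lemma 3.1.** *Let $x^*\in\Sigma$. The following hold near $\lambda^*=(x^*,\sigma^*,0)$.*

*(i) If $\sigma^*\ne-W_j(x^*)$ for all $j\ge0$, then $Q$ is smooth.*

*(ii) If $\sigma^*=0$, then $D_{(x,\sigma)}Q$ exists and is Lipschitz, uniformly in $\epsilon$. On each of the sets $\pm\sigma>C|\epsilon|$, the function $Q$ is the restriction of a smooth function.*

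*(iii) If $\sigma^*=-W_j(x^*)$ with $j\geq1$, then there are smooth functions $A,B,\mu$ such that*

$$Q=A(\lambda)+\mu(\lambda)_+^{3/2}\,B\big(x,\epsilon,\sqrt{\mu(\lambda)_+}\big),$$

$$\mu(x,\sigma,0)=\pm(\sigma+W_j(x)),\qquad B(x,0,0)=\frac{4\sqrt2}{3}\frac{\kappa(x,t_j,0)}{|\partial_t^2W(x,t_j)|^{1/2}} .$$

*The sign is $+$ at a maximum of $W$ and $-$ at a minimum.*

*Proof.* The function $z$ is $C^1$-close to $\sigma^*+W(x^*,\cdot)$. The two smooth branches of (5) coincide when $\epsilon=0$. Hence every concatenation of these branches has $\xi(T)=0$ when $\epsilon=0$.

(i) All zeros of $z$ are simple and lie in $(0,T)$. By the implicit function theorem, the switching times and $\xi(T)$ are smooth in $\lambda$. Divide by $\epsilon$.

(ii) There are additional simple zeros near $0$ and near $T$. The signs of $\sigma$ and of $z(T)=\sigma+O(\epsilon)$ determine whether they lie in $[0,T]$. Thus $Q$ is selected from four smooth functions, and the selection is fixed when $\pm\sigma>C|\epsilon|$.

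Since $z$ has finitely many zeros, dominated convergence in the variational equation shows that $Q$ is $C^1$ in $(x,\sigma)$. On a dense set, it agrees locally with one of the four functions. Its derivative is therefore a continuous selection of their derivatives. A continuous selection of finitely many Lipschitz functions on a convex set is Lipschitz, with the largest of their constants [14].

(iii) Suppose $t_j$ is a maximum. Define a reference solution by dropping the term $\epsilon z_+\kappa$ on a small fixed interval around $t_j$. Its remaining switchings are transversal and interior, by (H2). Its final value of $\xi$ is therefore $\epsilon A(\lambda)$ with $A$ smooth. Let $\mu(\lambda)$ be the nondegenerate maximum of its $z$-component on that interval. If $\mu\le0$, the reference solution is the true solution.

Otherwise, write $\mu=\rho^2$ with $\rho>0$. Since $\partial_\sigma\mu\ne0$, we can use $(x,\epsilon,\rho)$ as parameters. By the Morse lemma with parameters, the entry time $t_{\rm in}$ into $\{z>0\}$ is smooth in them, including at $\rho=0$.

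After entry, $z=(t-t_{\rm in})\tilde z(t,x,\epsilon,\rho)$ with $\tilde z$ smooth. At the base point, $\tilde z=0$ and $\partial_t\tilde z=\frac12\partial_t^2W<0$. Hence the exit time is smooth too. Concavity excludes another entry on the interval. It follows that $\xi(T)$ is smooth in $(x,\epsilon,\rho)$.

Along the reference solution, the dropped term is $O(|\epsilon|\rho^2)$ and acts for a time $O(\rho)$. Gronwall's inequality gives $\xi(T)-\epsilon A=O(|\epsilon|\rho^3)$. By Taylor's theorem, this difference is $\epsilon\rho^3B$ with $B$ smooth. The value of $B(x,0,0)$ follows from (3) and

$$\int_{\mathbb R}(\mu-\tfrac12bt^2)_+\,dt=\tfrac{4\sqrt2}{3}\mu^{3/2}b^{-1/2}\qquad(\mu,b>0).$$

At a minimum, write $z_+=z+(-z)_+$ and drop the second term instead. ∎

Fix a compact set $K\subset X$ and a number $R>1+\max_{K\times[0,T]}|W|$. The *layer* is the set $\{|h|\le R\epsilon\}$. For $x\in K$ in the layer, put

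$$m(x)=1+\epsilon^{-1}\min_{j\ge0}|h(x)/\epsilon+W_j(x)|\le C/\epsilon .$$

This measures, in periods, the distance to the nearest singularity of $P$. Define weights

$$(\eta_1,\eta_2,\eta_3)=\begin{cases}(\epsilon,\ \epsilon^{3/2}m^{-1/2},\ \epsilon^{3/2}m^{-3/2})&\text{in the layer},\\ (\epsilon^2,\ \epsilon^4,\ \epsilon^6)&\text{outside it}.\end{cases}$$

They satisfy

$$\eta_3\le\eta_2\le\eta_1,\qquad \eta_1^2\le C\eta_2,\qquad \eta_1\eta_2\le C\eta_3. \tag{7}$$

**Lemma 3.2.** *Fix $r_0>0$. For $x\in K$ and $|u|\le r_0$,*

$$\epsilon^{-2}\Delta(x+\epsilon^2u)=v+A_1u+A_2(u,u)+A_3(u), \tag{8}$$

*where $v=\epsilon^{-2}\Delta(x)=O(1)$ and $A_1=D\Delta(x)=O(\eta_1)$. The bilinear map $A_2$ is $O(\eta_2)$, and $|A_3|+|DA_3|=O(\eta_3)$. The weights are evaluated at $x$. Moreover,*

$$|DP(x)-DP(x')|\le C\epsilon^{1/2}|x-x'|^{1/2}\qquad\text{if }|x-x'|\le r_0\epsilon^2. \tag{9}$$

*Proof.* If $x$ is outside the layer, the solutions concerned avoid $\Sigma$ for a whole period. Then $\epsilon^{-2}\Delta$ is the restriction of a smooth function of $(x,\epsilon)$, and Taylor's theorem applies.

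In the layer, use (6) and finitely many of the neighborhoods in Lemma 3.1. The derivative $D_{(x,\sigma)}Q$ is bounded and uniformly $\frac12$-Hölder, which gives (9). When $m$ is below any fixed bound, (9) gives (8) with $A_2=0$.

When $m$ exceeds a sufficiently large constant, we have $|\sigma|\ge\epsilon m/2$ on the whole ball. In case (iii), also $|\mu|\ge\epsilon m/2$. Hence $|D^k_{(x,\sigma)}Q|\le C(\epsilon m)^{3/2-k}$ for $k=2,3$. The $k$th derivative of $u\mapsto(x+\epsilon^2u,h(x+\epsilon^2u)/\epsilon)$ is $O(\epsilon^k)$. The $k$th derivative of the left side of (8) is thus $O(\eta_k)$, and Taylor's theorem applies again. ∎

Fix $L>0$. We call an orbit $x_k=P^kx_0$, $0\le k\le N$, *admissible* if it lies in $K$ and $N\le L\epsilon^{-2}$.

**Lemma 3.3.** *An admissible orbit passes through the layer a bounded number of times. Each passage takes $O(1/\epsilon)$ steps, during which $h(x_k)$ is monotone. Furthermore,*

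$$\sum_k\eta_1(x_k)\le C,\qquad\sum_k\eta_2(x_k)\le C\epsilon,\qquad\sum_k\eta_3(x_k)\le C\epsilon^{3/2}. \tag{10}$$

*The matrices $DP^{l-k}(x_k)$, $k\le l\le N$, and their inverses are bounded. Finally, if a sequence $y_k$ satisfies $\delta:=|y_0-x_0|+\sum_{k<N}|y_{k+1}-Py_k|\le\epsilon^3$, then $|y_k-x_k|\le C\delta$.*

*Proof.* By (H3) and compactness, $|h(Px)-h(x)|\ge c\epsilon^2$ on $K\cap\{|h|\le\delta_0\}$ for some fixed $\delta_0>0$. Consecutive increments differ by $O(\epsilon^3)$, by Lemma 3.2, so they have the same sign. The orbit must leave $\{|h|\le\delta_0\}$ before it returns to the layer, and this takes at least $c\epsilon^{-2}$ steps. The claims about passages follow.

During a passage, each $h/\epsilon+W_j$ changes monotonically by at least $c\epsilon$ per step. Each value of $\lfloor m\rfloor$ therefore occurs a bounded number of times. Summing $1$, $m^{-1/2}$ and $m^{-3/2}$ over $m\le C/\epsilon$ gives (10).

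For the remaining claims, use $DP=\mathrm{Id}+O(\eta_1(x_k))$ within distance $\epsilon^2$ of $x_k$. Induction and the discrete Gronwall inequality complete the proof. ∎

We now come to the main result of this section. In each complete passage, $h/\epsilon+W_j$ changes sign once for each $j\geq1$. We call these sign changes *grazing events*. We number the events along an orbit by $j$, writing $t_j$ and $W_j$ for the associated turning time and critical value. Let $k_j$ be a step of the passage at which $|h/\epsilon+W_j|$ is smallest.

Let $\ell_0,\ell_1,\ell_2$ be the Lagrange polynomials for the nodes $0,1,2$. Interpolate the orbit by the arcs

$$\gamma_k(s)=\sum_{i=0}^2\ell_i(s)x_{k+i}.$$

**Proposition 3.4 (Grazing ripple).** *Consider admissible orbits with $|h(x_0)|$ and $|h(x_N)|$ bounded away from zero. Uniformly over these orbits and $s\in[0,1]$,*

$$P^N(\gamma_0(s))=\gamma_N(s)+\epsilon^{7/2}\Lambda(s)+o(\epsilon^{7/2}), \tag{11}$$

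$$\Lambda(s)=\sum_jw_j\big[Z(\iota_j(s-\theta_j))-Z(-\iota_j\theta_j)\big].$$

*Here $\theta_j\in\mathbb R$ and $\iota_j=\pm1$. A maximum and a minimum of $W$ in the same passage have opposite signs $\iota_j$. The amplitudes are*

$$w_j=\beta_j\,DP^{N-k_j}(x_{k_j})\,\kappa(x_{k_j},t_j,0),\qquad 
\beta_j=\frac{4\sqrt2}{3}\frac{|\nabla h\cdot Q_0(x_{k_j},-W_j)|^{3/2}}{|\partial_t^2W(x_{k_j},t_j)|^{1/2}}\in[c,C].$$

*Proof.* Let $\mathcal E[g](s)=g(s)-\sum_i\ell_i(s)g(i)$. This operator annihilates polynomials of degree at most two, and

$$\delta_k(s):=P(\gamma_k(s))-\gamma_{k+1}(s)=\mathcal E[\Delta\circ\gamma_k](s).$$

Apply (8) at $x_k$. We have $\gamma_k=x_k+\epsilon^2u(s)$, where $u$ is quadratic and $u(s)=sv+O(\eta_1)$. The operator $\mathcal E$ annihilates $v+A_1u(s)+s^2A_2(v,v)$. By (7), $\delta_k=O(\epsilon^2\eta_3(x_k))$.

The differences $e_k=P^k\gamma_0-\gamma_k$ satisfy

$$e_{k+1}=\big(DP(x_k)+O(\eta_2(x_k))\big)e_k+\delta_k$$

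as long as $|e_k|\le\epsilon^2$. By induction and (10), $e_k=O(\epsilon^{7/2})$ and

$$e_N=\sum_{k<N}DP^{N-k-1}(x_{k+1})\,\delta_k+O(\epsilon^{9/2}). \tag{12}$$

Fix a large integer $M$. The steps more than $M$ away from every grazing event and every sign change of $h$ contribute $O(\epsilon^{7/2}M^{-1/2}+\epsilon^6)$ to (12). The steps within $M$ of a sign change of $h$ contribute $O(M\epsilon^4)$, by Lemma 3.1(ii).

It remains to treat $k=k_j+l$ with $|l|\le M$. For small $\epsilon$, these windows are disjoint by (H2). For $0\le s\le2$,

$$\gamma_k(s)=x_{k_j}+(l+s)\Delta(x_{k_j})+O_M(\epsilon^3).$$

Along this arc, the function $\mu$ of Lemma 3.1(iii) therefore equals

$$\epsilon\nu_j(l+s-\theta_j)+o(\epsilon),\qquad \nu_j=\pm\nabla h\cdot Q_0(x_{k_j},-W_j),$$

where $\theta_j$ is bounded and independent of $l$, $s$ and $M$. Set $\iota_j=\operatorname{sign}\nu_j$. The claim about opposite signs follows from (H3).

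The smooth part $A$ contributes $O(\epsilon^4)$ to $\delta_k$. Thus

$$\delta_k=\epsilon^{7/2}\beta_j\,\kappa(x_{k_j},t_j,0)\;\mathcal E\big[(\iota_j(l+\cdot-\theta_j))_+^{3/2}\big]+o(\epsilon^{7/2}).$$

On this window, the matrices in (12) equal $DP^{N-k_j}(x_{k_j})+O(M\epsilon)$. By (4) and the periodicity of $Z$, the interpolation errors sum over $|l|\le M$ to

$$Z(\iota_j(s-\theta_j))-Z(-\iota_j\theta_j)+O(M^{-1/2}).$$

Let $\epsilon\to0$ and then $M\to\infty$. ∎

## 4 Optimal nonsmooth averaging theory

### 4.1 Near-identity transformations through fifth order

Following [6], define

$$G=\frac{2P^3-9P^2+18P-11\,\mathrm{id}}{6T}, \tag{13}$$

where powers denote iterates. Let $\phi^t$ be the flow of this $C^1$ field, and put $\Phi=\phi^T$. We cut $G$ off outside a neighborhood of the compact sets under consideration.

**Lemma 4.1.** *Suppose that (H1)–(H3) hold. For $x\in K$ and $|x'-x|\le r_0\epsilon^2$,*

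$$\Phi(x)=P(x)+O(\epsilon^2\eta_3(x)),\qquad D\Phi(x')=DP(x)+O(\eta_2(x)).$$

*Moreover, $D\Phi$ satisfies the Hölder bound (9).*

*Proof.* Let $\tilde P$ and $\tilde G$ represent $P$ and $TG$ in the coordinate $u$ of (8). For $j\le9$ and bounded $u$, induction using (7) gives

$$\tilde P^j(u)=u+jv+A_1\Big(ju+\tbinom j2v\Big)+A_1^2\Big(\tbinom j2u+\tbinom j3v\Big)+\sum_{i=0}^{j-1}A_2(u+iv,u+iv)+O(\eta_3),$$

$$D\tilde P^j=\mathrm{Id}+jA_1+O(\eta_2).$$

Consequently, $\tilde G=\tilde G_0+O(\eta_3)$ for a polynomial $\tilde G_0$ of degree at most two, and $D\tilde G=A_1+O(\eta_2)$. Also, $\tilde P^j(0)=u_*(j)+O(\eta_3)$ for a polynomial $u_*$ of degree at most three with $u_*(0)=0$.

The difference formula in (13) differentiates cubics exactly. Applying it at $\tilde P^i(0)$ yields

$$\tilde G_0(u_*(i))-u_*'(i)=O(\eta_3),\qquad i=0,\dots,6.$$

The left side is a polynomial in $i$ of degree at most six. It is therefore $O(\eta_3)$ on $[0,1]$. By Gronwall's inequality, the time-one map of $\tilde G$ sends $0$ to $u_*(1)+O(\eta_3)=\tilde P(0)+O(\eta_3)$. This proves the first estimate.

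The second follows from the variational equation. Finally, (9) passes to the iterates in (13), hence to $DG$, and then to $D\Phi$. ∎

**Theorem 4.2.** *Suppose that (H1)–(H3) hold. Let $\Omega\subset X$ be compact and $L>0$.*

*(a) The model $\phi$ is continuous and regular off $\Sigma$, and $\operatorname{err}_{\Omega,L}(\phi)\le C\epsilon^{7/2}$.*

*(b) Near $\Omega$, there is a $T$-periodic change of variables $y=V(x,t,\epsilon)$ that transforms (1) into (2), with $G$ given by (13) and $|\mathcal R|\le C\epsilon^{11/2}$. The function $(V-x)/\epsilon$ is bounded and Lipschitz in $(x,t)$, uniformly in $\epsilon$.*

*Proof.* Regularity follows from Lemma 3.2. Let $x_k$ be admissible and put $y_k=\Phi^kx_0$. As long as $|y_k-x_k|\le\epsilon^2$, Lemma 4.1 gives

$$|y_{k+1}-x_{k+1}|\le(1+C\eta_1(x_k))|y_k-x_k|+C\epsilon^2\eta_3(x_k).$$

Induction and (10) prove (a).

For (b), we average approximate conjugacies, as in Bochner's linearization argument. Let $K$ be a compact neighborhood of $\Omega$. Take $N=\lfloor L_0\epsilon^{-2}\rfloor$, with $L_0>0$ so small that all orbits used below stay in $K$. Define

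$$H_k=\Phi^{-k}\circ P^k,\qquad H=\frac1N\sum_{k=0}^{N-1}H_k .$$

Running the preceding estimate backward from $x_k$ shows that the $\Phi$-orbit of $H_kx_0$ stays within $C\epsilon^{7/2}$ of $x_0,\dots,x_k$. The one-step derivatives along the two orbits differ by $O(\eta_2)$. By (10), for $k\le N$,

$$H_k=\mathrm{id}+O(\epsilon^{7/2}),\qquad DH_k=\mathrm{Id}+O(\epsilon).$$

The same bounds hold for $H$.

Since $H_k\circ P=\Phi\circ H_{k+1}$, we have $H(Px)=\frac1N\sum_{k=1}^N\Phi(H_kx)$. Expand $\Phi$ about $Hx$ using its Hölder bound. The linear terms telescope, giving

$$\varrho(x):=H(Px)-\Phi(Hx)=D\Phi(Hx)\frac{H_Nx-x}{N}+O\big(\epsilon^{1/2}(\epsilon^{7/2})^{3/2}\big)=O(\epsilon^{11/2}).$$

For $0\le t\le T$, define

$$V(x,t,\epsilon)=\phi^t(Hx_0)+\frac tT\varrho(x_0),\qquad x_0=S_{0,t}x .$$

This equals $H(x)$ at both $t=0$ and $t=T$, so it extends periodically. The maps $S_{0,t}-\mathrm{id}$, $H-\mathrm{id}$, $\phi^t-\mathrm{id}$ and $\varrho$ have size and Lipschitz constant $O(\epsilon)$. The same holds for $V-x$, and hence $V$ is injective in $x$.

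Along a solution, $x_0$ is constant during each period. Therefore

$$\dot y=G(\phi^t(Hx_0))+\varrho(x_0)/T=G(y)+O(\epsilon^{11/2}). \qquad∎$$

**Remark 4.3.** Outside the layer, $G=\frac{\epsilon^2}2g_2+O(\epsilon^3)$, in agreement with [1]. Inside it, the leading term is $\epsilon^2Q_0(x,h(x)/\epsilon)/T$. Thus $G$ is generally not a polynomial in $\epsilon$, and we do not claim that $V$ is analytic in $\epsilon$. By averaging through fifth order, we mean that the remainder is $o(\epsilon^5)$.

### 4.2 A lower bound for regular models

A time-invariant model commutes with a time shift by a fraction of a period. The ripple measures how far (1) is from having this symmetry.

**Theorem 4.4.** *Suppose that (H1)–(H3) hold, and let $x^*\in\Sigma\cap\operatorname{int}\Omega$. Suppose there are exactly two turning times at $x^*$, and $\kappa(x^*,t_j,0)\ne0$ for at least one of them. For each $L>0$ there is $c>0$ such that every model that is regular off $\Sigma$ satisfies*

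$$\operatorname{err}_{\Omega,L}(\psi)\ge c\epsilon^{7/2}$$

*for all sufficiently small $\epsilon$.*

*Proof.* Let $x_0,\dots,x_N$ be the orbit through $x^*$ with $\lfloor L_0\epsilon^{-2}\rfloor$ steps on each side. For small fixed $L_0$, it stays in a compact subset of $\operatorname{int}\Omega$. It crosses the layer once, and its endpoints are bounded away from $\Sigma$. By Lemma 3.3, at least one $|w_j|$ is bounded below. Applying Lemma 2.2 to a component gives $\max|\Lambda|\ge c$.

Write $E=\operatorname{err}_{\Omega,L}(\psi)$. We may assume $E\le\epsilon^{7/2}$. Near either endpoint, regularity gives

$$\psi^{sT}y=(1-s)y+s\psi^Ty+O(\epsilon^4),\qquad0\le s\le1.$$

The arcs $\gamma_0$ and $\gamma_N$ also differ from linear interpolation by $O(\epsilon^4)$. Using Lemma 3.3, we obtain, with errors $O(E+\epsilon^4)$,

$$P^N\gamma_0(s)\approx P^N\psi^{sT}x_0\approx\psi^{NT}\psi^{sT}x_0=\psi^{sT}\psi^{NT}x_0\approx\gamma_N(s).$$

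Comparison with (11) gives $c\epsilon^{7/2}\le C(E+\epsilon^4)$. The constant multiplying $E$ is independent of the model, and the claim follows. ∎

### 4.3 An example that cannot be averaged to sixth order

We now remove the regularity requirement. On the cylinder $(q,p)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, consider

$$\dot q=\epsilon e^{-p}\cos t,\qquad\dot p=\epsilon F(q)\sin t,\qquad F(q)=1+|\sin(q/2)|. \tag{14}$$

Polar coordinates make this a system on the punctured plane. Put

$$I=e^{-p}F(q),\qquad\Omega=\{\tfrac12\le I\le2\}.$$

On the lift to $\mathbb R^2$, take $h=\sin(q/2)$, $a=(e^{-p}\cos t,(1-h)\sin t)$ and $\kappa=(0,2\sin t)$. On $\Sigma$, we have $W=\pm\frac12e^{-p}\sin t$. The $q$-component of $Q_0$ is $\pi e^{-p}(1-h)$, independently of $\sigma$. Thus (H1)–(H3) hold.

Off $\Sigma$, we have $g_2=(I,e^{-p}F')$, which conserves $I$. The system is piecewise analytic and satisfies the zero-mean and crossing assumptions of [1].

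**Theorem 4.5.** *There is $c>0$ such that the following hold for (14) and every sufficiently small $\epsilon$.*

*(a) Every continuous model satisfies $\operatorname{err}_{\Omega,3}(\psi)\ge c\epsilon^{7/2}$.*

*(b) Let $V(x,t)$ be Lipschitz on $\Omega\times\mathbb R$ and $2\pi$-periodic in $t$. Suppose $V-x$ is bounded by $c$ and has Lipschitz constant at most $\frac12$ in $x$. If*

$$\partial_tV+\epsilon D_xV\,f=\widehat G(V)+\mathcal R(V,t)\quad\text{a.e.}$$

*for any measurable field $\widehat G$, then $\operatorname{ess\,sup}|\mathcal R|\ge c\epsilon^{11/2}$.*

*(c) Add the constant $\epsilon^r$ to $\dot p$, where $r\ge3$ is an integer. The resulting system has a solution in $\Omega$ that closes up after one turn around the cylinder and a whole number of forcing periods if and only if $r\ge6$.*

Part (c) shows the threshold directly in the dynamics. A constant fifth-order drift destroys all of these resonant solutions, while a sixth-order drift does not.

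The proof rests on the next lemma. Its use of area follows the classical Poincaré–Birkhoff argument.

**Lemma 4.6.** *Let $N=\lfloor2\epsilon^{-2}\rfloor$ and $U(x)=P^Nx-x-(2\pi,0)$. There are a constant $c_0>0$ and, for each small $\epsilon$, a topological rectangle $\mathcal B$ within $O(\epsilon)$ of $x_*=(\pi,\log2)$ with these properties.*

*(i) On one pair of opposite sides, $U_q$ has opposite signs and magnitude at least $c_0\epsilon^{7/2}$. The same holds for $U_p$ on the other pair.*

*(ii) We have $\operatorname{dist}(P^2\mathcal B,\mathcal B)\ge\epsilon^2$.*

*Proof.* **Step 1: area and slow motion.** For a closed Lipschitz curve transported by (14),

$$\frac d{dt}\oint p\,dq=\oint(\dot p\,dq-\dot q\,dp)=\epsilon\sin t\oint F(q)\,dq. \tag{15}$$

The last integral depends only on the winding number. Hence $P$ preserves $\oint p\,dq$, and in particular $\det DP=1$.

Outside the layer, $\Delta=\pi\epsilon^2g_2+O(\epsilon^3)$ in $C^1$. The total displacement inside the layer is $O(\epsilon)$. For orbits starting in $\Omega$ and $k\le3\epsilon^{-2}$, it follows that

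$$I(x_k)=I(x_0)+O(\epsilon),\qquad q_k=q_0+\pi\epsilon^2kI(x_0)+O(\epsilon). \tag{16}$$

**Step 2: twist.** Let $\xi_{k+1}=DP(x_k)\xi_k$ be bounded tangent vectors. By (8),

$$\Delta(x_{k+1})=DP(x_k)\Delta(x_k)+O(\epsilon^2\eta_2(x_k)).$$

Since $\det DP=1$, (10) shows that $\det(\Delta(x_k),\xi_k)$ is constant up to $O(\epsilon^3)$. Outside the layer, this determinant equals $-\pi\epsilon^2dI(\xi_k)+O(\epsilon^3)$. Thus $dI(\xi_k)$ has the same value, up to $O(\epsilon)$, at all steps outside the layer.

At those steps, the $q$-component of $\xi_k$ changes by $\pi\epsilon^2dI(\xi_k)+O(\epsilon^3)$. Inside the layer, it changes by $o(\epsilon)$ per step. Indeed, $Q_q$ converges uniformly to a function independent of $\sigma$, and $\partial_\sigma Q_q$ is equicontinuous, so $\partial_\sigma Q_q\to0$.

At $x_*$ we have $I=1$ and $dI=-dp$. Therefore

$$DU=\begin{pmatrix}0&-2\pi\\0&0\end{pmatrix}+o(1)\qquad\text{for }|x-x_*|\le\epsilon^{1/2}. \tag{17}$$

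These orbits cross the layer once. Apply the determinant estimate with $\xi_{k_j}=\beta_j\kappa=(0,\pm2\beta_j)$. Since $\Delta_q=\pi\epsilon^2(1+o(1))$ along the orbit, the $p$-component of $w_j$ is $\pm2\beta_j+o(1)$. Lemma 2.2 gives

$$\int_0^1|\Lambda_p-\bar\Lambda_p|\,ds\ge c. \tag{18}$$

**Step 3: centering the ripple.** By (16) and continuity, there is $x_0=(\pi,p_0)=x_*+O(\epsilon)$ with $U(x_0)=(0,d)$, where $d=O(\epsilon)$. Put $\gamma=\gamma_0$ and $u(s)=U(\gamma(s))$ for $0\le s\le1$. Then

$$\gamma'=\pi\epsilon^2\big((1,0)+o(1)\big),\qquad u'=o(\epsilon^2).$$

Near $x_*$ we have $DP=\mathrm{Id}+O(\epsilon^2)$. Hence $\gamma_N-\gamma_0=(2\pi,d)+O(\epsilon^2|d|)$, and (11) gives

$$u(s)=(0,d)+\epsilon^{7/2}\Lambda(s)+o(|d|+\epsilon^{7/2}). \tag{19}$$

Let $\Gamma$ be the vertical segment from $x_0$ to $x_0+(0,d)$. The arcs $\gamma,P\gamma,\dots,P^{N-1}\gamma$, followed by $\Gamma$ reversed, form a closed curve on the cylinder. With $\vartheta=(p-p_0)\,dq$, Step 1 yields

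$$\int_{P^N\gamma}\vartheta-\int_\gamma\vartheta=\int_{P\Gamma}\vartheta-\int_\Gamma\vartheta=O(\epsilon^3|d|).$$

For the last bound, note that $q$ is constant on $\Gamma$. On $P\Gamma$, its total variation is $O(\epsilon^2|d|)$, and $p-p_0=O(\epsilon)$.

After integration by parts, the left side equals

$$\int_0^1u_p(\gamma_q'+u_q')\,ds+\big[(\gamma_p-p_0)u_q\big]_0^1-\int_0^1\gamma_p'u_q\,ds
=\pi\epsilon^2\Big(\int_0^1u_p\,ds+o(\|u\|_\infty)\Big).$$

Together with (19), this gives $d+\epsilon^{7/2}\bar\Lambda_p=o(|d|+\epsilon^{7/2})$. Consequently, $d=O(\epsilon^{7/2})$ and

$$u_q=O(\epsilon^{7/2}),\qquad u_p=\epsilon^{7/2}(\Lambda_p-\bar\Lambda_p)+o(\epsilon^{7/2}).$$

**Step 4: the rectangle.** By (18), there are $s_\pm\in[0,1]$ with $\pm u_p(s_\pm)\ge c\epsilon^{7/2}$. For a large fixed $C_0$, define

$$\mathcal B=\{\gamma(s)+(0,y):\ s\text{ between }s_-\text{ and }s_+,\ \ |y|\le C_0\epsilon^{7/2}\}.$$

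By (17), $U=u(s)+(-2\pi y,0)+o(\epsilon^{7/2})$ on $\mathcal B$. This proves (i).

The width of $\mathcal B$ in $q$ is at most $(\pi+o(1))\epsilon^2$, whereas $P^2$ advances $q$ by $(2\pi+o(1))\epsilon^2$. This proves (ii). ∎

*Proof of Theorem 4.5.* We use the Poincaré–Miranda theorem [8]: a continuous map from a rectangle to $\mathbb R^2$ has a zero if its first component has opposite signs on one pair of opposite sides and its second component has opposite signs on the other pair. By Lemma 4.6, every continuous map within $\frac12c_0\epsilon^{7/2}$ of $P^N$ on $\mathcal B$ therefore has a fixed point in $\mathcal B$, and none on $\partial\mathcal B$. Here fixed points are understood on the cylinder.

(a) Suppose the error is below $\frac12c_0\epsilon^{7/2}$. Then $\psi^{NT}$ has a fixed point $y\in\mathcal B$. By the semigroup property, every point $\psi^ty$ is fixed by $\psi^{NT}$. But $\psi^{2T}y\notin\mathcal B$, by Lemma 4.6(ii). This path of fixed points must meet $\partial\mathcal B$, which is a contradiction.

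(b) Put $\delta=\operatorname{ess\,sup}|\mathcal R|$, and assume $\delta\le\epsilon^{11/2}$. Write $V_t=V(\cdot,t)$. For small $c$, the contraction principle gives an inverse of $V_t$ on $\{0.6\le I\le1.8\}$, with Lipschitz constant at most $2$. All points used below have $I$ close to $1$.

Let $Y=\widehat G+\mathcal R$ and $\Xi_{t,s}=V_t\circ S_{t,s}\circ V_s^{-1}$. For $0\le t\le T$, the Lipschitz function $\Theta(y,t)=\Xi_{T,t}(y)$ is constant along transformed solutions. Thus $\partial_t\Theta+D_y\Theta\,Y=0$ a.e., and $|D_y\Theta|\le C$.

Fix $s$ and put $y(t)=\Xi_{s+t,s}(y_0)$. The map $(y_0,t)\mapsto(y(t),t)$ is bi-Lipschitz, so it and its inverse preserve null sets. For almost every $(y_0,t)$,

$$\Big|\frac d{dt}\Theta(y(t),t)\Big|=\big|D_y\Theta\,[Y(y(t),s+t)-Y(y(t),t)]\big|\le C\delta ,$$

because $\widehat G$ cancels. Integrating and using continuity in $y_0$, we obtain

$$|\Xi_{s+T,s}-\Xi_{T,0}|\le C\delta. \tag{20}$$

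Let $x(t)$ be the $NT$-periodic solution through a fixed point of $P^N$ in $\mathcal B$. Put $\tilde x(t)=V_0^{-1}V_t(x(t))$. This curve is continuous and $NT$-periodic. By (20), $|\tilde x(s+T)-P\tilde x(s)|\le C\delta$. Lemma 3.3 then gives

$$|P^N\tilde x(s)-\tilde x(s)|\le CN\delta\qquad\text{for every }s.$$

Now $\tilde x(0)\in\mathcal B$, while $\tilde x(2T)=P^2x(0)\notin\mathcal B$. Where the curve meets $\partial\mathcal B$, we get $CN\delta\ge c_0\epsilon^{7/2}$. Hence $\delta\ge c\epsilon^{11/2}$.

(c) Let $P_r$ be the period map of the forced system. If $r\ge6$, then $P_r=P+O(\epsilon^6)$. By Lemma 3.3, $P_r^N=P^N+O(\epsilon^4)$ on $\mathcal B$. Thus $P_r^N$ has a fixed point there, which gives the required solution.

Now let $3\le r\le5$, and suppose that such a solution closes after $N'$ periods. The forced system satisfies (H1)–(H3) with the same $Q_0$. Each period advances $q$ by at least $c\epsilon^2$, so $N'=O(\epsilon^{-2})$. Start the orbit at $q=\pi+O(\epsilon^2)$, and let $\gamma$ be its first interpolating arc.

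The arcs $P_r^k\gamma$, $0\le k<N'$, form a closed curve that winds once. The forcing adds $2\pi\epsilon^r$ to the right side of (15). Therefore

$$\int_{P_r^{N'}\gamma}p\,dq-\int_\gamma p\,dq=4\pi^2\epsilon^r .$$

These two arcs have common endpoints and lengths $O(\epsilon^2)$. By (11), their parametrizations differ by $O(\epsilon^{7/2})$. Integration by parts shows that the left side is $O(\epsilon^{11/2})$. This contradicts $r\le5$. ∎

### 4.4 Summary of the bounds

The table collects the results under (H1)–(H3). Trajectory errors are sampled once per period, for $t=O(\epsilon^{-2})$.

| Quantity | Attained by Theorem 4.2 | Matching lower bound |
|---|---|---|
| Error of a model regular off $\Sigma$ | $O(\epsilon^{7/2})$ | Every system covered by Theorem 4.4 |
| Error of a continuous model | $O(\epsilon^{7/2})$ | System (14), Theorem 4.5(a) |
| Remainder after a Lipschitz near-identity transformation | $O(\epsilon^{11/2})$ | System (14), Theorem 4.5(b) |

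## 5 Optimal averaging of control-affine extremum seeking systems

Consider the control-affine system

$$\frac{dx}{d\tau}=\sqrt\omega\,\big(b_1(x)\cos\omega\tau+b_2(x)\sin\omega\tau\big),\qquad b_i=a_i+h_+\kappa_i, \tag{21}$$

where $a_i,\kappa_i,h$ are smooth and $\nabla h\ne0$ on $\Sigma$. With $t=\omega\tau$ and $\epsilon=\omega^{-1/2}$, it takes the form (1). The horizon $t=O(\epsilon^{-2})$ is a fixed interval of the physical time $\tau$.

Off $\Sigma$, the lexicographic bracket of [1] is the ordinary Lie bracket, and $g_2=Db_2\,b_1-Db_1\,b_2$. Our assumptions can be checked from this bracket alone.

**Proposition 5.1.** *Let $x^*\in\Sigma$. Suppose that*

$$g_2^+(x^*)\ne g_2^-(x^*),\qquad(\nabla h\cdot g_2^+)(x^*)\,(\nabla h\cdot g_2^-)(x^*)>0 .$$

*For all but two choices of the sampling phase, the assumptions of Theorems 4.2 and 4.4 hold on a neighborhood of $x^*$.*

*Proof.* See Appendix A. ∎

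**Corollary 5.2.** *In the setting of Proposition 5.1, fix such a phase, a small compact neighborhood of $x^*$, and a physical time horizon. The best sampled error among models of (21) that are regular off $\Sigma$ has exact order $\omega^{-7/4}$. The field (13) attains this order.*

*Proof.* Apply Theorems 4.2(a) and 4.4 with $\epsilon^{7/2}=\omega^{-7/4}$. ∎

**Example 5.3.** Laws 1 and 2 of [1] use $(b_1,b_2)=(J,1)$ and $(b_1,b_2)=(\sin J,\cos J)$ for a scalar objective $J$. Both give $g_2=-J'$. Corollary 5.2 applies at each corner of a piecewise smooth $J$ whose one-sided slopes are different, nonzero and of the same sign.

For instance, the objective $J(x)=|x+1|+|x-2|+|x-5|$ used in [1] has slopes $1$ and $3$ at $x=5$. For trajectories descending through this corner, the optimal order of error among regular models is $\omega^{-7/4}$.

## 6 Conclusion

For zero-mean systems that cross a smooth kink surface with generic turning points, we showed that Lipschitz near-identity averaging attains a remainder $O(\epsilon^{11/2})$ and a sampled trajectory error $O(\epsilon^{7/2})$. System (14) shows that neither exponent can be increased. Its lower bounds hold for every choice of averaging formula, so no other generalized derivative can remove the obstruction. Our upper bounds do not cover sliding motion, intersecting kink surfaces or degenerate turning points.

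## Appendix A. Proof of Proposition 5.1

Assumption (H1) is immediate. On $\Sigma$, put $\alpha_i=\nabla h\cdot b_i$ and $\alpha=(\alpha_1,\alpha_2)$. The jump of $Db_i$ is $\kappa_i\nabla h^{\mathsf T}$, so

$$g_2^+-g_2^-=\alpha_1\kappa_2-\alpha_2\kappa_1 .$$

In particular, $\alpha(x^*)\ne0$. Define $t_1$ by $(\cos t_1,\sin t_1)=(-\alpha_2,\alpha_1)/|\alpha|$. Then

$$W=\alpha_2+|\alpha|\cos(t-t_1),\qquad\kappa(x,t_1,0)=\frac{g_2^+-g_2^-}{|\alpha|}\ne0 .$$

There are exactly two turning times, both nondegenerate. The critical values $\alpha_2\pm|\alpha|$ are distinct, and they are both nonzero when $\alpha_1\ne0$. A phase shift rotates $\alpha$ and leaves $g_2$ unchanged. Hence (H2) holds near $x^*$ for all but two phases.

In (3), the part of $\kappa$ proportional to $\sin(t-t_1)$ contributes nothing, by symmetry. It follows that

$$Q_0=\pi\big[(1-\chi)g_2^-+\chi g_2^+\big],\qquad 
\chi=\frac1\pi\int_{-\pi}^{\pi}(\varsigma+\cos t)_+\cos t\,dt,\qquad\varsigma=\frac{\sigma+\alpha_2}{|\alpha|}.$$

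We have $\chi=0$ for $\varsigma\le-1$ and $\chi=1$ for $\varsigma\ge1$. Between these values, $d\chi/d\varsigma=\frac2\pi\sqrt{1-\varsigma^2}\geq0$. Thus $Q_0/\pi$ is a convex combination of $g_2^-$ and $g_2^+$, which proves (H3) near $x^*$. ∎
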